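# Counting Is Near-Optimal for Robust, Model-Agnostic LLM Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Watermarks for large language models (LLMs) are usually optimized within a fixed class and for one metric of text quality. This paper optimizes over all watermarks that survive random substitution of a fixed fraction $\varepsilon$ of the tokens and that are model-agnostic. The latter means that power is averaged over all permutations of the positions, and of the vocabulary at each position.

We show that any such watermark is matched by one fixed test, which counts the tokens of a text of length $T$ in $O(\log T)$ random lists. If the watermark has false-positive rate $\alpha$, the counting test attains rate $\alpha^c$ and loses at most $\alpha^c$ in power. It does so with exactly the same key-averaged text distribution, so the expected value of every single-text quality metric is unchanged.

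The constant $c$ depends only on $\varepsilon$ and, polylogarithmically, on the vocabulary size. The result requires $c\log(1/\alpha)$ to be at least of order $\log T\log\log T$, and makes no assumption on the LLM. The matching sampler works on whole sequences and is not claimed to be efficient.

## 1. Introduction

A watermark makes the output of an LLM depend on a secret key, so that the holder of the key can recognize it. In the scheme of Kirchenbauer et al. (2023), the key marks a fraction $\gamma$ of the tokens as green. The sampler favors these tokens and the detector counts them.

Wouters (2024) treated the resulting conflict between detection and text quality, the *test-text trade-off*, as an optimization problem. He found its Pareto optimal solutions for log-perplexity, within a class of token-by-token green-red watermarks. His analysis leaves three questions.

- **The class.** Could a different detector, or a sampler that looks ahead, do much better?
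- **The metric.** The watermark that is optimal for perplexity loses its lead under ROUGE. Can one detector serve every metric?
- **The list size.** No value of $\gamma$ is best in all settings. How much does a single $\gamma$ cost?

Without a robustness requirement, counting can be far from optimal. Suppose that only $m$ binary choices in a text are free. A hash of the whole text then yields evidence $\log(1/\alpha)$ of order $m$, whereas a green count yields order $m^2/T$. One edit destroys the hash, but error-correcting codes offer many constructions between these extremes.

**Our contribution.** We show that any fixed rate of random substitutions reduces the advantage of all these constructions to a constant factor. This holds for model-agnostic watermarks, in the sense of Section 2, and in the range of false-positive rates stated in the abstract.

- One counting test matches every such watermark, for every text distribution (Theorem 1).
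- The evidence obtainable from a set of acceptable texts is governed by the largest expected weighted token count on that set (Theorem 2).
- A single, well-chosen green list loses at most a further factor $O(\log T)$ in squared z-score, and this loss can occur (Corollary 3 and Section 4.2).

The main tool is a comparison inequality between nonlinear and linear functions on a randomly permuted subset of Hamming space (Proposition 4).

## 2. Watermarks for LLMs

Texts are elements of $\mathcal V^T$, where $N=|\mathcal V|\ge2$ and $T\ge2$. We identify a text $s$ with its set of $T$ *features* $(t,s_t)$. The prompt is fixed, and all results can be applied prompt by prompt. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change between occurrences.

A *detector* is a function $f_\kappa:\mathcal V^T\to[0,1]$ that depends on a random key $\kappa$. Its value is the probability of attributing a text to the LLM. It has *level* $\alpha\in(0,1)$ if $\mathrm E f_\kappa(y)\le\alpha$ for every text $y$.

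A *sampler* is any joint distribution of the key and an output text $V$. We write $\mu$ for the distribution of $V$. The watermark is distortion-free if $\mu$ is the distribution of the LLM, but we do not require this.

*Editing at rate $\varepsilon$* replaces each token, independently with probability $\varepsilon$, by a uniform token. We write $R_\varepsilon f(x)$ for the expected value of $f$ on an edited copy of $x$.

A model-agnostic detector should not know where a text has freedom, or which tokens are the alternatives. A *rearrangement* $g$ consists of a permutation $\pi$ of the positions and permutations $\tau_t$ of $\mathcal V$. It acts by $(gs)_{\pi(t)}=\tau_t(s_t)$. We define the *model-agnostic power*

$$
\mathrm{Pow}_\varepsilon(f,\mu)=\sup\ \mathrm E\,R_\varepsilon f_\kappa(gV). \tag{1}
$$

The supremum is over all joint distributions in which $g$ is uniform and independent of $\kappa$, and $V\sim\mu$. Thus the sampler knows $g$, $\kappa$ and the whole model, and has unlimited computing power.

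Suppose a watermark guarantees a certain power and expected quality on every rearranged copy of a model and metric. Undoing $g$ gives a joint distribution as in (1), with the same guarantees. If the distribution of $f_\kappa$ is invariant under rearrangements, then (1) is simply its best power among samplers with output distribution $\mu$.

### 2.1 The Counting Test

Put $K=\lceil\log_2T\rceil+2$. The key gives each feature $i$ an independent color $\chi_i\in\{1,\dots,K\}$. Color $k<K$ has probability $\gamma_k=2^{-k}$, and $\gamma_K=2^{1-K}$.

Let $N_k(y)$ count the features of $y$ with color $k$, and let $n_k=\gamma_kT$. We use the classical Freeman–Tukey statistic

$$
\Lambda(y)=\sum_{k=1}^K\Big(\sqrt{N_k(y)}-\sqrt{n_k}\Big)^2 .
$$

The *counting test of level $\alpha$* flags $y$ if $\Lambda(y)\ge2\log(2^K/\alpha)$. Appendix B verifies its level. The test looks up one color per token, and its distribution is invariant under rearrangements.

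## 3. Optimizing Watermarks

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le1/2$ and $0\le\eta<1$, put*

$$
c=\frac{c_0(1-\eta)^2\varepsilon^2}{\log^3(N/\varepsilon)},
\qquad\text{and assume}\qquad c\log(1/\alpha)\ge K\log K .
$$

*Let $f$ be any detector of level $\alpha$, and let $\mu$ be any distribution on $\mathcal V^T$. Then there is a sampler for the color key with output distribution exactly $\mu$ such that, after editing at rate $\eta$, the counting test of level $\alpha^c$ has power at least*

$$
\mathrm{Pow}_\varepsilon(f,\mu)-\alpha^c .
$$

The two editing rates need not agree. A watermark that survives 1% substitutions can therefore be replaced by one that survives 90%, at the cost of a constant factor in the exponent. Also, the bound on $f$ applies to every notion of robustness that includes random substitutions.

Because $\mu$ is preserved, the theorem covers all expected costs at once. Let $q:\mathcal V^T\to\mathbb R$ be, for example, log-perplexity or negative ROUGE. Let $Q^*(\alpha,p)$ be the infimum of $\mathrm E_\mu q$ over detectors of level $\alpha$ and distributions $\mu$ with $\mathrm{Pow}_\varepsilon\ge p$. Let $Q^{\#}(\alpha,p)$ be the same infimum for the counting test alone. Under the assumptions of Theorem 1 with $\eta=\varepsilon$,

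$$
Q^{\#}(\alpha^c,\,p-\alpha^c)\ \le\ Q^*(\alpha,p)\ \le\ Q^{\#}(\alpha,p).
$$

The quantity behind this result is a weighted version of the shift $\Delta N_g$ in the number of green tokens, which is the objective of Wouters (2024). For $a\in[-1,1]^K$, put

$$
L_a(s)=\sum_k a_k\big(N_k(s)-n_k\big),\qquad \|a\|^2=\sum_k n_ka_k^2 .
$$

The *counting capacity* of a nonempty set $S$ of texts is

$$
\mathcal C(S)=\max_{a\in[-1,1]^K}\Big\{\mathrm E\max_{s\in S}L_a(s)-\|a\|^2\Big\}\ \ge0 .
$$

**Theorem 2.** *There are absolute constants $c_1,C>0$ such that the following holds for every nonempty $S\subseteq\mathcal V^T$.*

*(a) Let $0<\varepsilon\le1/2$ and $\beta=c_1\varepsilon^2/\log^2(N/\varepsilon)$. For every detector of level $\alpha$ and an independent uniform rearrangement $g$,*

$$
\mathrm E\max_{s\in S}R_\varepsilon f_\kappa(gs)\le
\alpha^{\beta/2}\,e^{C[(\mathcal C(S)+1)\log N+K\log K]}+e^{-\varepsilon T/16}.
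$$

*(b) With probability at least $1-e^{-\mathcal C(S)/84}$ over the colors, some $s\in S$ has $\Lambda(s)\ge\mathcal C(S)/4$.*

Part (a) is the main step. It limits detectors that use arbitrary interactions between tokens by a quantity that involves only sums over single tokens.

### 3.1 A Single Green List

Let each feature be green independently with probability $\gamma$, and let $N_g(s)$ be the green count. The largest expected z-score of a sampler with outputs in $S$ is

$$
z_\gamma(S)=\frac{\mathrm E\max_{s\in S}N_g(s)-\gamma T}{\sqrt{\gamma(1-\gamma)T}} .
$$

**Corollary 3.** *Under the assumptions of Theorem 1, suppose that $\mathrm{Pow}_\varepsilon(f,\mu)>1-\mu(S)+\alpha^c$. Then $\mathcal C(S)\ge c\log(1/\alpha)$, and some $\gamma$ satisfies*

$$
z_\gamma(S)^2\ge \frac{c\log(1/\alpha)}{K}.
$$

The proofs are in Appendices A and B.

## 4. Examples

### 4.1 The Price in Log-Perplexity

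Consider a model with independent tokens and greedy text $s^0$. Let $d_{t,v}\ge0$ be the loss in log-probability from choosing $v$ at position $t$ instead of $s^0_t$. Then $q(s)=\sum_td_{t,s_t}$ is $T$ times the increase in log-perplexity over greedy decoding.

Assume that, for some $\zeta>0$ and all $y\ge0$, at most $\zeta yT$ non-greedy features have $d_{t,v}\le y$. On $S=\{q\le Q\}$,

$$
L_a(s)\le L_a(s^0)+\frac{\zeta Q}2+\sum_{t,\ v\ne s^0_t}\Big(a_{\chi_{t,v}}-a_{\chi_{t,s^0_t}}-\frac{\zeta d_{t,v}}2\Big)_+ .
$$

The sum has expectation at most $T\,\mathrm E(a_\chi-a_{\chi'})_+^2\le\|a\|^2$, where $\chi,\chi'$ are independent colors. Hence $\mathcal C(S)\le\zeta Q/2$.

Now take $Q=4\mathrm E_\mu q$, and apply Markov's inequality and Corollary 3. Under the assumptions of Theorem 1, every watermark with $\mathrm{Pow}_\varepsilon\ge1/2$ must pay

$$
\mathrm E_\mu q\ \ge\ \frac{c\log(1/\alpha)}{2\zeta}.
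$$

This lower bound on the total loss does not decrease with the length of the text.

### 4.2 The Cost of a Single List Size

Let $N=2$ and $T=16^{J+1}$. For $j=1,\dots,J$, take disjoint blocks of $m_j=T/2^j$ positions and put $r_j=2^j\sqrt T$. Let $S$ consist of the binary texts that vanish outside the blocks and have at most $r_j$ ones in block $j$.

Changing a zero into a one raises the green count only if the one is green and the zero is red. So for every $\gamma$,

$$
\mathrm E\max_SN_g-\gamma T\le\sum_j\min\{\gamma(1-\gamma)m_j,\ r_j\}\le C\sqrt{\gamma(1-\gamma)T^{3/2}} .
$$

Thus $z_\gamma(S)^2\le C\sqrt T$.

Color $k_j=2(J+1-j)$ has probability $r_j/m_j$. Give it weight $2^{-j}/8$, and give all other colors weight zero. Then $\|a\|^2=J\sqrt T/64$.

In block $j$, select up to $r_j$ positions where the one has color $k_j$ and the zero has color 1. The number available is binomial with mean $r_j/2$, so at least $r_j/4$ are selected on average. This gains $\sqrt T/32$ per block, and therefore $\mathcal C(S)\ge J\sqrt T/64$.

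Since $J$ is of order $\log T$, the factor $K$ in Corollary 3 cannot be improved in order.

### 4.3 The Role of the Assumptions

Let $N=2$, and let $S$ have $m$ free positions, with all other positions fixed. Let $B_k\sim\mathrm{Bin}(2m,\gamma_k)$ count the features of color $k$ at the free positions. On $S$, the count $N_k$ varies by at most $B_k$. Since $\Lambda\le\sum_k(N_k-n_k)^2/n_k$,

$$
\mathrm E\max_S\Lambda\le 2K+2\sum_k\frac{\mathrm EB_k^2}{n_k}\le 6K+\frac{8m^2}T .
$$

Even without edits, the counting test can thus have constant power only for $\log(1/\alpha)=O(K+m^2/T)$.

**Robustness is needed.** Take $m=\lfloor T^{2/3}\rfloor$ and $\varepsilon=0$. A detector that flags each text independently with probability $2^{-m/2}$ has power tending to one. Its evidence is of order $T^{2/3}$, against $T^{1/3}$ for counting.

**Model-agnosticism is needed.** A detector that knows the free positions can compare them with a random string. This gives evidence of order $m$, even at editing rate $1/4$.

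**The constant must depend on $\varepsilon$.** Let $1/\varepsilon$ be an integer dividing $T$, and let $m=\varepsilon T$. The detector divides the text into blocks of length $1/\varepsilon$, and the key prescribes a random parity for each block. A text is flagged if at least 55% of the parities match, which has level $e^{-\varepsilon T/200}$.

After a uniform rearrangement, a block contains a free position with probability at least $1-1/e$. The sampler sets the parity of each such block. After editing, that parity is correct with probability at least $5/8$. The power therefore tends to one as $T\to\infty$. Counting gives only $O(K+\varepsilon^2T)$, so Theorem 1 cannot hold with $c$ of larger order than $\varepsilon$.

## 5. Related Work

One line of research optimizes the sampler one token at a time. Besides Wouters (2024), it includes Tsur et al. (2025) and Gloaguen et al. (2026). The latter list token-level optimization and a fixed detector as the two key assumptions of their framework. Theorem 1 makes neither assumption.

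A second line optimizes over whole sequences. Huang et al. (2023) and He et al. (2026) determine exact limits for unedited text. Our use of a marriage theorem to preserve $\mu$ follows the use of Strassen's theorem by Huang et al. Practical samplers that select among continuations are due to Giboulot and Furon (2024) and Bahri and Wieting (2024).

The closest results concern goodness-of-fit detectors. Li et al. (2024) show that such a test is asymptotically optimal for the Gumbel-max watermark under random edits. Lattimore (2026) shows that Gumbel-max with a power-law score is near-optimal, up to logarithmic factors, among token-by-token distortion-free schemes. His lower bound assumes independent next-token distributions drawn from a symmetric prior. It needs no editing, and his sampler is efficient. Our comparison allows arbitrary dependence between tokens, distortion and look-ahead, and its constant does not depend on $T$.

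Position-indexed keys appear in Kuditipudi et al. (2023). Robust watermarks from codes appear in Christ and Gunn (2024). The parity example is in the spirit of coding with side information (Gel'fand and Pinsker, 1980).

Proposition 4 is a discrete relative of the Gaussian comparisons of Gordon (1985) and Schechtman (1989). Its proof uses Lindeberg's replacement method. Averaging over the parameters of an auxiliary perturbation is borrowed from spin glass theory (Ghirlanda and Guerra, 1998).

## 6. Conclusion and Discussion

Within the setting of Theorem 1, one detector serves every model and every expected quality metric. Up to a constant factor in $\log(1/\alpha)$, optimizing the test-text trade-off is a problem about the sampler alone.

Several limitations remain.

- The sampler comes from a flow problem on all texts. We give no efficient implementation for a general LLM.
- The constants are far too small for numerical use. The best dependence on $\varepsilon$ lies between $\varepsilon^2$, up to logarithms, and $\varepsilon$. We have not optimized the dependence on $N$.
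- A detector can escape the bound by exploiting structure that rearrangement destroys, such as contiguous stretches of high entropy.
- Our colors are indexed by position, so we claim no robustness to insertions or deletions.
- Preserving $\mu$ does not control diversity across outputs that share a key.

## Appendix A. The comparison inequality

We use the following consequence of Theorems 1.1 and 1.2 of Klein and Rio (2005). Let $Z=\max_s\sum_i\varphi_{s,i}(U_i)$ be a maximum of finitely many sums. Assume that the $U_i$ are independent and that each term is centered and lies in $[-1,1]$. If each sum has variance at most $V$, then

$$
\log\mathrm Ee^{2Z}\le C(\mathrm EZ+V),\qquad
\mathrm P[Z\le\mathrm EZ-y]\le\exp\Big(-\frac{y^2}{2V+4\mathrm EZ+3y}\Big). \tag{2}
$$

Call the coordinates seen by the detector *slots*. For $0\le r\le T$, define a random map $x^r:\mathcal V^T\to\mathcal V^T$ as follows.

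- Choose a uniform matching of $r$ positions to $r$ slots.
- The slot matched to $t$ shows $\tau_t(s_t)$, where the $\tau_t$ are independent uniform permutations.
- Each unmatched slot shows an independent uniform token, the same for all $s$.

Thus $x^T$ is a uniform rearrangement, and $x^0$ is a uniform text that does not depend on $s$.

For $F:\mathcal V^T\to\mathbb R$, put $d_j(x,\xi)=(F(x)-F(x^{j\leftarrow\xi}))_+$, where $x^{j\leftarrow\xi}$ is $x$ with token $\xi$ in slot $j$. Expectations over $\xi$ are uniform.

**Proposition 4.** *Suppose that $d_j(x,\xi)\le1$ for all $j,x,\xi$, and that $\sum_j\mathrm E_\xi d_j(x,\xi)^2\le\nu$ for all $x$. Then, for nonempty $S$ and $1\le m\le T$,*

$$
\log\mathrm E\exp\max_{s\in S}F(x^{T-m}(s))\le\log\mathrm Ee^{F(x^0)}
+C\Big[\frac{\nu T}m+(\mathcal C(S)+1)\log N+K\log K\Big].
$$

### A.1 Intuitive argument

We match positions to slots one at a time. A new match helps the sampler only if a text with another token at that position is nearly tied with the best text.

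To make near ties rare, we add a random score that is a sum over features. A score with jumps of size $\delta$ breaks ties at scale $\delta$. We use all dyadic sizes and optimize their rates, subject to a penalty on the variance.

If many near ties remained, doubling the jumps of one size would improve the penalized value too much. So each match adds little. When no position is matched, only the added score depends on the text, and its maximum is controlled by $\mathcal C(S)$.

### A.2 Formal proof

#### A lemma on permutations

**Lemma 5.** *Let $E_v\subseteq\mathcal V$ for $v\in\mathcal V$, and let $\tau$ be a uniform permutation. Put $e_v=|E_v|/N$, $p=1-|\bigcup_vE_v|/N$ and $o=\sum_ve_v-(1-p)$. Then*

$$
\mathrm P[\tau(v)\notin E_v\text{ for all }v]\ge p-150\,p\,o .
$$

*Proof.* Let $I=\#\{v:\tau(v)\in E_v\}$. Then

$$
\mathrm P[I=0]=p-o+\mathrm E(I-1)_+ .
$$

The claim follows if $p\ge1/150$, and it is trivial if $p=0$ or $o\ge1/150$. In the remaining case $N>150$, and $e=\sum_ve_v$ is within $1/150$ of one.

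First suppose that $e_u\ge3/4$ for some $u$, and put $q=1-e_u\in[p,1/4]$. For $v\ne u$ we have $\mathrm P[\tau(u)\notin E_u,\ \tau(v)\in E_v]\le2qe_v$. Therefore

$$
\mathrm P[I=0]\ge q\big(1-2(q-p+o)\big)=p(1-2o)+(q-p)(1-2q-2o)\ge p(1-2o).
$$

Otherwise all $e_v<3/4$. Counting the multiplicity of each token in the sets $E_v$ gives $\sum_{u\ne v}|E_u\cap E_v|\le oN(oN+1)$. Hence

$$
\mathrm EI(I-1)=\sum_{u\ne v}\frac{|E_u||E_v|-|E_u\cap E_v|}{N(N-1)}\ge e\Big(e-\frac34\Big)-o\Big(o+\frac1N\Big)\ge\frac15 .
$$

The second and third factorial moments of $I$ are at most 2, so $\mathrm EI^2(I-1)\le6$. Cauchy–Schwarz gives $\mathrm E(I-1)_+\ge1/150>o$. Thus $\mathrm P[I=0]\ge p$. ∎

#### The added score

For $0\le k\le K$, put $\delta_k=2^{1-k}$. Given nonnegative rates $\rho=(\rho_0,\dots,\rho_K)$, let $P_{k,i}\sim\mathrm{Poisson}(\rho_k)$ be independent over $k$ and features $i$. Define

$$
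Y_k(s)=\delta_k\sum_{i\in s}(P_{k,i}-\rho_k),\qquad X_\rho=\sum_kY_k,
$$

$$
\sigma_k^2=T\rho_k\delta_k^2,\qquad\sigma^2(\rho)=\sum_k\sigma_k^2 .
$$

**Lemma 6.** *There is an absolute constant $A$ such that, for all $\rho$,*

$$
\log\mathrm E\exp\max_SX_\rho\le A\sigma^2(\rho)+C(\mathcal C(S)+1)\log N .
$$

*Proof.* Write $\sigma^2=\sigma^2(\rho)$. Approximate each Poisson variable by a binomial variable and apply (2) to half the maximum. Passing to the limit gives

$$
\log\mathrm E\exp\max_SX_\rho\le C\big(\mathrm E\max_SX_\rho+\sigma^2\big).
$$

It remains to bound the expected maximum.

Subtract an independent copy of $X_\rho$. By Jensen's inequality, $\mathrm E\max_SX_\rho\le\mathrm E\max_S\sum_{i\in s}\Xi_i$, where the $\Xi_i$ are independent, identically distributed and symmetric. With $u=\sigma^2/T$, they satisfy $\mathrm E\Xi^2=2u$ and $\mathrm Ee^\Xi\le e^{2u}$.

If $u\ge\log N$, maximizing separately at each position gives the bound $T(\log N+2u)\le3\sigma^2$.

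Otherwise put $B=3\log N>2$. We have $(|\Xi|-B)_+\le4e^{-B}(\cosh\Xi-1)$ and $\mathrm E(\cosh\Xi-1)\le2uN^2$. Truncating all $NT$ variables at $\pm B$ therefore changes the expected maximum by at most $8\sigma^2$.

Write $\Xi_i=\epsilon_iQ(U_i)$, with independent random signs $\epsilon_i$, uniform variables $U_i$ and a nonincreasing function $Q\ge0$. Give $i$ color $k<K$ if $2^{-k}<U_i\le2^{1-k}$, and color $K$ otherwise. Put

$$
a_k=\min\{Q(2^{-k}),B\}/B\quad(k<K),\qquad a_K=1 .
$$

Then $\min\{|\Xi_i|,B\}\le Ba_{\chi_i}$. Moreover $\sum_{k<K}2^{-k}Q(2^{-k})^2\le2\int_0^1Q^2$ and $n_K\le1$, so

$$
\|a\|^2\le4\sigma^2/B^2+1 .
$$

By the contraction principle for random signs, the truncated expected maximum is at most $B\,\mathrm E\max_S\sum_{i\in s}\epsilon_ia_{\chi_i}$.

Put $\bar a=\sum_k\gamma_ka_k$ and $w(a)=\mathrm E\max_SL_a$. Split $a_{\chi_i}=(a_{\chi_i}-\bar a)+\bar a$. By symmetrization, the first part contributes at most $w(a)+w(-a)$. The second contributes $2w(\bar a\,\mathbf e_1)$, because $\epsilon_i$ has the distribution of $2(\mathbf 1\{\chi_i=1\}-1/2)$.

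Since $\|\bar a\,\mathbf e_1\|^2\le\|a\|^2/2$, these contributions total at most $4\mathcal C(S)+3\|a\|^2$. Altogether,

$$
\mathrm E\max_SX_\rho\le12(\mathcal C(S)+1)\log N+14\sigma^2 . \qquad∎
$$

#### The interpolation

Fix $A$ from Lemma 6, and take the Poisson variables independent of $x^r$. Let

$$
\Phi(s)=F(x^r(s))+X_\rho(s).
$$

Let $\hat s$ be the first maximizer of $\Phi$ in a fixed ordering of $S$. Define

$$
M=e^{\Phi(\hat s)-A\sigma^2(\rho)},\qquad Z_r(\rho)=\mathrm EM .
$$

Raising the rates adds an independent centered process. Jensen's inequality therefore gives

$$
Z_r(\rho)\le e^{A\sigma^2(\rho'-\rho)}Z_r(\rho')\qquad\text{for }\rho'\ge\rho. \tag{3}
$$

Let $\mathcal R$ be the set of rates with $\sigma_k^2\ge\log K$ for all $k$. Put $b_k=\delta_k^{-3/2}/T$. The *box at $\rho$* is $\prod_k[\rho_k,\rho_k+b_k]$.

Let $Z_r^*$ be the supremum, over $\rho\in\mathcal R$, of the average of $Z_r$ on the box at $\rho$. It is finite by Lemma 6. Since $\sigma^2(b)=\sum_k\delta_k^{1/2}\le5$, inequality (3) gives

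$$
Z_r^\circ:=\sup_{\rho\in\mathcal R}Z_r(\rho)\le e^{5A}Z_r^* . \tag{4}
$$

For a feature $i\notin\hat s$, define its gap by

$$
\Delta_i=\Phi(\hat s)-\max\{\Phi(s):s\in S,\ i\in s\},
$$

with $\Delta_i=\infty$ if no such text exists. Let $G_k=\#\{i\notin\hat s:\Delta_i<\delta_k\}$ count the near ties at scale $\delta_k$.

**Lemma 7.** *For $1\le k\le K$, let $\omega_k(s)\ge0$ be functions of $x^r(s)$ with $\sum_k\omega_k(s)\le\nu'$. On the box at any point of $\mathcal R$, the average of*

$$
\mathrm E\Big[M\sum_{k=1}^K\omega_k(\hat s)\frac{G_k}{\delta_k}\Big]
$$

*is at most $C\nu'TZ_r^*$.*

*Proof.* Fix $k$, and let

$$
\phi_k(\rho)=\mathrm E[M\omega_k(\hat s)]=\sum_{s\in S}\mathrm E\big[\omega_k(s)e^{\Phi(s)-A\sigma^2(\rho)}\mathbf 1\{\hat s=s\}\big].
$$

We differentiate in $\rho_k$. The centering and the penalty do not affect $\hat s$, and contribute a nonpositive term. For a Poisson variable $P$ of mean $\rho_k$,

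$$
\partial_{\rho_k}\mathrm Eh(P)=\mathrm E[(P/\rho_k-1)h(P)]=\mathrm E[h(P+1)-h(P)].
$$

In the term indexed by $s$, use the first form for features $i\in s$ and the second for $i\notin s$.

Adding a point at $i\notin s$ leaves $\Phi(s)$ unchanged and cannot turn $s$ into the winner. If $s$ is the winner and $\Delta_i<\delta_k$, the added point makes it lose. Hence

$$
\frac{\mathrm E[M\omega_k(\hat s)G_k]}{\delta_k}\le
T\,\mathrm E\Big[M\omega_k(\hat s)\frac{Y_k(\hat s)}{\sigma_k^2}\Big]-\frac{\partial_{\rho_k}\phi_k}{\delta_k}. \tag{5}
$$

On the box, $0\le\phi_k\le\nu'Z_r^\circ$. The last term of (5), including its sign, thus has average at most

$$
\frac{\nu'Z_r^\circ}{b_k\delta_k}=\nu'TZ_r^\circ\,\delta_k^{1/2}.
$$

These bounds sum to at most $5\nu'TZ_r^\circ$.

For the first term, let $\rho'$ be $\rho$ with $\rho_{k-1}$ increased by $\rho_k$. Then $\rho'\in\mathcal R$ and $\sigma^2(\rho')=\sigma^2(\rho)+4\sigma_k^2$.

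Doubling the jumps of size $\delta_k$ turns them into jumps of size $\delta_{k-1}$. So $X_\rho+Y_k$, plus an independent copy of $Y_k$, has the distribution of $X_{\rho'}$. By Jensen's inequality,

$$
\mathrm E\big[Me^{Y_k(\hat s)-4A\sigma_k^2}\big]\le Z_r(\rho')\le Z_r^\circ .
$$

Put $W=\max_{1\le k\le K}(Y_k(\hat s)-4A\sigma_k^2)_+$. Then $\mathrm E[Me^W]\le(K+1)Z_r^\circ$. Since $W\le\log K+e^W/K$ and $K\ge3$, we get $\mathrm E[MW]\le3Z_r^\circ\log K$.

On $\mathcal R$ we have $Y_k(\hat s)/\sigma_k^2\le4A+W/\log K$ for every $k$. The first terms of (5) therefore sum to at most $(4A+3)\nu'TZ_r^\circ$. Now apply (4). ∎

#### Proof of Proposition 4

To obtain $x^{r+1}$ from $x^r$, match a uniform unmatched position $t$ to an independent uniform unmatched slot $j$. Condition on $t$, $j$ and all other randomness, except the old token $\xi$ in slot $j$ and the new permutation $\tau$.

Let $h_v(\xi)$ be the maximum of $e^{\Phi(s)-A\sigma^2(\rho)}$ over $s\in S$ with $s_t=v$, when slot $j$ shows $\xi$. An empty maximum is zero. Put $h=\max_vh_v$. Before the step, $M=h(\xi)$. After it, $M=\max_vh_v(\tau(v))$.

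Apply Lemma 5 to the sets $E_v=\{\xi:h_v(\xi)>y\}$. With $\xi'$ an independent uniform token and $\hat s$ the winner before the step,

$$
p=\mathrm P[h(\xi')\le y],\qquad o=\mathrm E\,\#\{v\ne\hat s_t:h_v(\xi)>y\}.
$$

Integrating over $y>0$ gives

$$
\mathrm E\max_vh_v(\tau(v))-\mathrm Eh(\xi)\le150\,\mathrm E\sum_{v\ne\hat s_t}\big(h_v(\xi)-h(\xi')\big)_+ . \tag{6}
$$

Here $h_v(\xi)=Me^{-\Delta_{t,v}}$. The text $\hat s$ is still available when $\xi$ is replaced by $\xi'$. Hence $h(\xi')\ge Me^{-d}$, where $d=d_j(x^r(\hat s),\xi')$. Each summand in (6) is thus at most $M(d-\Delta_{t,v})_+$.

For $0<d\le1$, let $k(d)$ be the largest $k\in\{1,\dots,K\}$ with $\delta_k\ge d$. Put $k(0)=\infty$. For $d>0$,

$$
(d-\Delta)_+\le\delta_{k(d)}\mathbf 1\{\Delta<\delta_{k(d)}\},\qquad\delta_{k(d)}^2\le4d^2+\delta_K^2 .
$$

Define

$$
\omega_k(s)=\delta_k^2\sum_{j=1}^T\mathrm P_{\xi'}\big[k(d_j(x^r(s),\xi'))=k\big].
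$$

Since $\delta_K\le1/T$, these weights satisfy $\sum_k\omega_k(s)\le\nu':=4\nu+1/T$.

Averaging (6) over $t$ and $j$, and extending the sums to all positions and slots, gives

$$
Z_{r+1}(\rho)-Z_r(\rho)\le\frac{150}{(T-r)^2}\,\mathrm E\Big[M\sum_{k=1}^K\omega_k(\hat s)\frac{G_k}{\delta_k}\Big].
$$

Average over a box, use Lemma 7, and take the supremum over boxes. This yields

$$
Z_{r+1}^*\le\Big(1+\frac{C\nu'T}{(T-r)^2}\Big)Z_r^*,
\qquad\text{so}\qquad Z_{T-m}^*\le e^{C\nu'T/m}Z_0^* .
$$

At $r=0$, the term $F(x^0)$ does not depend on $s$. Lemma 6 gives

$$
\log Z_0^*\le\log\mathrm Ee^{F(x^0)}+C(\mathcal C(S)+1)\log N .
$$

Finally, the smallest point of $\mathcal R$ has $\sigma^2=(K+1)\log K$. By (3) and (4),

$$
\mathrm E\exp\max_SF(x^{T-m}(s))=Z_{T-m}(0)\le e^{CK\log K}Z_{T-m}^* .
$$

The last three displays prove the proposition. ∎

## Appendix B. Derivation of the main results

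Throughout, $\ell=\log(1/\alpha)$.

### B.1 Properties of the counting test

Agrawal (2020) proves the following. If $\hat p$ is the empirical distribution of $n$ independent samples from a distribution $p$ on $K$ symbols, then

$$
\mathrm Ee^{\theta n\,\mathrm{KL}(\hat p\|p)}\le(1-\theta)^{-(K-1)}\qquad(0\le\theta<1).
$$

Since $\sum_k(\sqrt{\hat p_k}-\sqrt{p_k})^2\le\mathrm{KL}(\hat p\|p)$, every text independent of the colors satisfies

$$
\mathrm P[\Lambda\ge y]\le2^Ke^{-y/2}. \tag{7}
$$

This verifies the level of the test.

Next, put $u_k=\sqrt{N_k}-\sqrt{n_k}$, so that $N_k-n_k=2\sqrt{n_k}\,u_k+u_k^2$. It follows that

$$
|L_a|\le\theta\|a\|^2+2\Lambda/\theta\qquad\text{for }a\in[-1,1]^K,\ 0<\theta\le1 . \tag{8}
$$

Both (7) and (8) also hold for a subset of the positions, with $T$ replaced by its size.

**Lemma 8.** *For any sampler, let $\tilde V$ be its output $V$ after editing at rate $\eta$. With $\lambda=1-\eta$ and $x>0$,*

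$$
\mathrm P\big[\Lambda(V)\ge x,\ \Lambda(\tilde V)<\lambda^2x/128\big]\le e^{-\lambda^2x/4}+2^Ke^{-\lambda^2x/256}.
$$

*Proof.* Condition on $V$ and the colors, with $\Lambda(V)\ge x$. Put

$$
a_k=\frac{N_k(V)-n_k}{N_k(V)+n_k},\qquad D=L_a(V)=\sum_ka_k^2\,(N_k(V)+n_k).
$$

Then $D\ge\Lambda(V)\ge x$ and $D\ge\|a\|^2$.

The terms $a_{\chi_{t,V_t}}-\sum_k\gamma_ka_k$ sum to $D$, and their squares sum to at most $2D$. By Hoeffding's inequality, their sum over the unedited positions is at least $\lambda D/2$, except with probability $e^{-\lambda^2x/4}$.

Let $\Lambda'$ be the statistic of the replacement tokens alone. Apply (8) with $\theta=\lambda/8$, once to these tokens and once to $\tilde V$. Outside the exceptional event,

$$
\frac{\lambda D}2\le\frac{\lambda D}4+\frac{16}\lambda\big(\Lambda'+\Lambda(\tilde V)\big).
$$

Hence $\Lambda'+\Lambda(\tilde V)\ge\lambda^2x/64$. The replacement tokens and their positions are independent of the colors, so (7) applies unconditionally to $\Lambda'$. Taking $y=\lambda^2x/128$ completes the proof. ∎

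### B.2 Proof of Theorem 2

**Part (a).** Put $\varepsilon'=\varepsilon/2$ and $b=\log(N/\varepsilon)$. For a fixed key, define

$$
H=R_{\varepsilon'}f_\kappa,\qquad F=\beta\log(1+H/\alpha).
$$

We check the hypotheses of Proposition 4.

Fix $x$. The editor's action in slot $j$ is either "keep" or "replace by $\xi$", and the actions are independent. Tilt their joint distribution by the density

$$
\frac{f_\kappa(\text{edited }x)+\alpha}{H(x)+\alpha}\le1+\frac1\alpha .
$$

The tilted distribution has relative entropy at most $\ell+1$. Let $\psi_j(\xi)$ be the density of its $j$th marginal at "replace by $\xi$".

Relative entropy is superadditive with respect to a product measure, and $u\log u-u+1\ge(1-u)_+^2/2$. Therefore

$$
\sum_j\mathrm E_\xi\big(1-\psi_j(\xi)\big)_+^2\le\frac{2(\ell+1)}{\varepsilon'} .
$$

Now consider the ratio

$$
q_j(\xi):=\frac{H(x^{j\leftarrow\xi})+\alpha}{H(x)+\alpha}=(1-\varepsilon')\psi_j(\xi)+\varepsilon'\,\mathrm E_{\xi'}\psi_j(\xi').
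$$

By convexity, the preceding bound also holds with $q_j$ in place of $\psi_j$. Since $q_j(x_j)=1$, we have $\max\psi_j\ge1$, and hence $q_j\ge\varepsilon'/N$.

Convexity of $-\log$ on $[\varepsilon'/N,1]$ gives $d_j(x,\xi)\le2\beta b\,(1-q_j(\xi))_+$. For small $c_1$, Proposition 4 thus applies with

$$
\nu=16\beta^2b^2(\ell+1)/\varepsilon .
$$

Editing at rate $\varepsilon$ is the same as editing at some rate $\varepsilon''\ge\varepsilon/2$ and then at rate $\varepsilon'$. Couple the first stage across all $s$, using the same slots and the same replacement tokens. Given that it replaces $m$ slots, the map from $s$ to the edited copy of $gs$ has the distribution of $x^{T-m}$.

Chernoff's bound gives $\mathrm P[m<\varepsilon T/4]\le e^{-\varepsilon T/16}$. Moving the maximum inside the expectation over the first stage,

$$
\mathrm E\max_SR_\varepsilon f_\kappa(gs)\le e^{-\varepsilon T/16}+\max_{\varepsilon T/4\le m\le T}\mathrm E\max_SH(x^{T-m}(s)).
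$$

Since $0\le H\le1$ and $\beta\le1$, we have $H\le\alpha^\beta e^F$. For the stated range of $m$ and small $c_1$,

$$
C\nu T/m\le64Cc_1\beta(\ell+1)\le\beta(\ell+1)/2 .
$$

Apply Proposition 4 for each key, and then average over the key. The level of $f$ and Jensen's inequality give $\mathrm Ee^{F(x^0)}\le2^\beta$. This proves (a).

**Part (b).** Write $\mathcal C=\mathcal C(S)$, which we may assume positive, and let $a$ attain it. Comparing $a$ with $\theta a$ as $\theta\uparrow1$ shows that $\|a\|^2\le\mathcal C$. Thus

$$
\mathrm E\max_SL_a=\mathcal C+\|a\|^2\le2\mathcal C .
$$

Apply (2) to $Z=\max_SL_a/2$, with $V=\mathcal C/4$ and $y=\mathcal C/4$. Except with probability $e^{-\mathcal C/84}$, some $s\in S$ has $L_a(s)\ge\mathcal C/2+\|a\|^2$. By (8) with $\theta=1$, this text has $\Lambda(s)\ge\mathcal C/4$. ∎

### B.3 Proofs of Theorem 1 and Corollary 3

Write $p=\mathrm{Pow}_\varepsilon(f,\mu)$ and $\lambda=1-\eta$. We take $c_0$ small enough that $c\le1/2$.

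If $\ell\ge2T\log N$, then $p\le\mathrm E\sum_yf_\kappa(y)\le N^T\alpha\le\alpha^c$, and both statements are trivial. So assume $\ell<2T\log N$.

Let $c_1$, $C$ and $\beta$ be as in Theorem 2. Put $x=c_2\beta\ell/\log N$, with an absolute constant $c_2$ so small that

$$
4Cx\log N\le\beta\ell/8,\qquad x\le\beta\ell/4,\qquad x\le\varepsilon T/16 .
$$

The assumption $c\ell\ge K\log K$ gives $\beta\ell\ge(c_1/c_0)\log(N/\varepsilon)\,K\log K$. Also $\lambda^2x\ge(c_1c_2/c_0)\,c\ell$. We can therefore choose $c_0$ so small that

$$
C(\log N+K\log K)\le\beta\ell/8,\qquad\lambda^2x\ge768\,c\ell . \tag{9}
$$

For every nonempty $S$, definition (1) gives

$$
p\le1-\mu(S)+\mathrm E\max_SR_\varepsilon f_\kappa(gs).
$$

By Theorem 2(a) and the choices above,

$$
\mathcal C(S)<4x\quad\Longrightarrow\quad\mu(S)\le1-p+2e^{-x}. \tag{10}
$$

Let $\mathcal F=\{s:\Lambda(s)\ge x\}$, a random set determined by the colors. By the max-flow min-cut theorem, some coupling of the colors with $V\sim\mu$ satisfies

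$$
\mathrm P[V\in\mathcal F]=1-\max_{S\subseteq\mathcal V^T}\big\{\mu(S)-\mathrm P[\mathcal F\cap S\ne\emptyset]\big\}.
$$

We bound the expression in braces in each case.

- If $S$ is empty, it is zero.
- If $\mathcal C(S)<4x$, it is at most $1-p+2e^{-x}$, by (10).
- If $\mathcal C(S)\ge4x$, it is at most $e^{-x/21}$, by Theorem 2(b).

Hence $\mathrm P[\Lambda(V)\ge x]\ge p-2e^{-x/21}$. Lemma 8 now gives

$$
\mathrm P\big[\Lambda(\tilde V)\ge\lambda^2x/128\big]\ge p-2^{K+1}e^{-\lambda^2x/256}.
$$

We have $2^{K+1}\le e^K\le\alpha^{-c}$. By (9), the loss in power is therefore at most $\alpha^c$. For the same reason, $\lambda^2x/128\ge6c\ell$ exceeds the threshold $2\log(2^K/\alpha^c)$. This proves Theorem 1.

For Corollary 3, inequality (9) gives $2e^{-x}\le\alpha^c$ and $4x\ge c\ell$. So (10) implies $\mathcal C(S)\ge c\ell$.

Finally, let $\Delta N_k$ be the larger of $\mathrm E\max_S(N_k-n_k)$ and $\mathrm E\max_S(n_k-N_k)$. It is the largest expected green shift for a list with fraction $\gamma_k$ or $1-\gamma_k$. Since $\mathrm E\max_SL_a\le\sum_k|a_k|\,\Delta N_k$,

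$$
\mathcal C(S)\le\sum_{k=1}^K\frac{(\Delta N_k)^2}{4n_k}\le\frac K4\max_{\gamma\in\{\gamma_k,\,1-\gamma_k\,:\,k\le K\}}z_\gamma(S)^2 . \qquad∎
$$
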